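# The Longest Collision-Free Platoon of Black-Box Vehicles: Monotone Car-Following under Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many vehicles, starting in formation behind a constant-speed leader, can travel together before speed errors of size at most $\delta$ can force a collision. The gaps obey exact kinematics, and all followers use one unknown static car-following law $F$, assumed nondecreasing and 1-Lipschitz. Invariant sets verified one vehicle at a time reach only $O(1/\delta)$ vehicles. We show that the true critical length $M^*$ is governed by how far $F$ is from being affine. For every such law, an explicit integral determines $\ln M^*$ up to constant factors, a small change of tolerance and an additive logarithm. For twice continuously differentiable laws, convex or not, we obtain the exact limit $\sqrt\delta\,\ln M^*\to\frac12\int\sqrt{|F''|}$ as $\delta\to0$, with the integral taken from the collision level to the nominal level. Piecewise-affine laws support only polynomially many vehicles. Finally, we give a closed-form certificate from sampled transitions. For strictly convex or concave laws and fixed $k$, it certifies order $\delta^{-k-1}$ vehicles from $2k+1$ samples, while no method that is sound for our class of laws can certify more than order $\delta^{-k-3}$ from that many samples.

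## 1. Introduction

Compositional verification promises safety guarantees for a large network from experiments on its individual agents. Lavaei, Di Lillo, Censi and Frazzoli [1] develop this idea for autonomous vehicles with black-box dynamics. They learn a sub-barrier certificate for each vehicle and combine the certificates by a small-gain argument. In their platoon, a vehicle's gap changes by $\varpi$ times its predecessor's speed minus its own speed, with interconnection degree $\varpi=0.01$. On a road, $\varpi=1$. A lasting change of speed is then passed on undiminished, and each vehicle adds its own errors. This raises the question studied here: *at $\varpi=1$, how long can a platoon of given black-box vehicles be, and which measurable feature of one vehicle decides the answer?*

Error propagation in platoons is usually studied as string stability. Bounds independent of the length are obtained in [2] with a shared reference speed, and are ruled out in [3] for homogeneous controllers using only relative measurements. Nonlinear controllers with safety guarantees are designed in [4], [5]. Monotonicity has recently been used to reduce the data needed for compositional barrier certificates [6]. These works do not determine the largest safe length for a given nonlinear law.

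Our main contribution is to answer this question for monotone static laws of Newell type [7] under bounded errors. We bound the critical length from both sides for every such law, find its exact exponential rate for smooth laws, and show how much of it finitely many samples can certify. Curvature turns out to be protective. An affine law fails at $O(\delta^{-2})$ vehicles, whereas a $C^2$ law that is not affine on the relevant range supports $\exp(\Theta(\delta^{-1/2}))$ vehicles.

The closest results come from two other fields. For Hamilton–Jacobi equations with convex power-law Hamiltonians and forcing that is bounded together with its gradient, Khanin, Khmelev and Sobolevskiĭ [8] proved order-sharp polylogarithmic bounds on the velocities of minimizers. In clock synchronization, Lenzen, Locher and Wattenhofer [9] designed a bidirectional algorithm with logarithmic skew between neighbors; see also [10]. Our results go beyond these in three directions. First, we treat every monotone law, with no convexity or special design. Second, we obtain the exact constant in the smooth case. Third, we obtain certificates and lower bounds for sampled data.

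We borrow from [9] the use of one potential for each slope, and from [8] the idea of an accelerating disturbance. The constant $\frac12$ was suggested by the sharp John–Nirenberg inequality [11]. The proofs, which are collected in the Appendix, use no result from these papers.

Section 2 sets up the problem, and Section 3 gives the main inequalities. Sections 4 and 5 treat general and smooth laws, and Section 6 treats data.

## 2. Problem Description

### 2.1. Preliminaries and Notation

A function $F:\mathbb R\to\mathbb R$ is a *law* if it is nondecreasing and 1-Lipschitz, with $F(0)=0$. For an interval $I=[q,p]$, put
$$E(I)=E(q,p):=\min_{A\text{ affine}}\ \max_{I}|F-A| .$$
This quantity is continuous in $(q,p)$ and increases with $I$. Comparison with lines of slopes $\frac12$ and $0$ gives
$$E(q,p)\le\frac{p-q}4,\qquad E(q,p)\le\frac{F(p)-F(q)}2. \tag{2.1}$$
We write $\mathbb N=\{0,1,2,\dots\}$.

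### 2.2. Platoons of Black-Box Vehicles

As in [1], follower $i$ has state $(d_i,\nu_i)$. Here $d_i$ is the deviation of its gap from the nominal value, and $\nu_i$ is its speed in the leader's frame.

**Definition 2.1.** Fix a law $F$, an error bound $\delta>0$ and a margin $D>0$. A platoon with $M$ followers starts from $d_i(0)=\nu_i(0)=0$ and evolves by
$$
\begin{aligned}
d_i(k+1)&=d_i(k)-\nu_i(k)+\nu_{i-1}(k),\\
\nu_i(k+1)&=F\big(d_i(k)-\nu_i(k)\big)+\varsigma_i(k),\qquad |\varsigma_i(k)|\le\delta,
\end{aligned}\tag{2.2}
$$
for $1\le i\le M$, with $\nu_0\equiv0$. A *collision* occurs if some $d_i(k)<-D$. The *critical length* $M^*$ is the least $M$ for which some errors cause a collision.

The open-loop matrices are those of [1] with $\varpi=1$. Unlike in [1], inputs and errors act only on speed, and errors are bounded. They may depend on the state and on the vehicle, so they also cover model mismatch. If they are independent random variables with support $[-\delta,\delta]$, continuity shows that the infinite-horizon collision risk is zero exactly when $M<M^*$.

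The steady states of one vehicle are $(d,\nu)=(p+F(p),F(p))$, and we call $p$ their *level*. The collision level $-\Delta$ is defined by
$$-\Delta+F(-\Delta)=-D,\qquad\text{so that}\quad D/2\le\Delta\le D .$$

The next statement shows the limit of checking each agent against all states of its predecessor.

**Proposition 2.2.** Let $X_0=\{0\}$ and $0\in X_i\subseteq\{d\ge-D\}$ for $1\le i\le M$. Suppose each $X_i$ is invariant under (2.2) for all errors and all predecessor states in $X_{i-1}$. Then $M\le D/\delta$.

**Remark 2.3.** The small-gain condition of [1] fails for a common certificate even without errors. Suppose $\mathcal B(x)\ge\alpha\|x\|^2$ with $\alpha>0$, and $\mathcal B(f(x,w))\le\kappa\mathcal B(x)+\rho\|w\|^2$, where $f$ is the error-free transition map. At a nonzero steady state $f(x,x)=x$, so $\kappa+\rho/\alpha\ge1$.

**Case Study: A Parabolic Law.** Let $F(p)=-p^2/40$ on $[-20,0]$, with $D=30$ and $\delta=10^{-3}$. Then $\Delta=20$. By Proposition 2.2, agentwise invariant sets can certify at most $3\times10^4$ followers.

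## 3. Certificates Indexed by Level

We trace a collision backward in time and record, for each level $p$, the time $\tau(p)$ for which a compression beyond that level has existed. Nonlinearity of $F$ forces shallow compressions to be much older than deep ones, and an old compression needs a long platoon.

**Theorem 3.1.** Suppose a collision occurs with $M$ followers. Then there exist $q_0$ with $q_0+F(q_0)<-D+\delta$, hence $q_0<-\Delta+\delta$, and a nondecreasing function $\tau:(-\infty,0]\to\mathbb N$ with the following properties.

(a) For $p\le0$, $\ 2\delta\,\tau(p)\ge p-q_0$.

(b) For $p\le0$, $\ |p|\,M\ge(|F(p)|-2\delta)\,\tau(p)$.

(c) For $q<p'\le p\le0$,
$$\tau(p)\ge\tau(q)\Big(1+\frac{E(q,p')-\delta}{2\delta}\cdot\frac{p-q}{p'-q}\Big).$$

(d) If $F$ is $C^2$ with $|F''|\ge\mu>0$ on $[q,p]\subset(-\infty,0]$, then
$$\tau(p)\ge\tau(q)\exp\Big(\frac{p-q}{2}\sqrt{\mu/\delta}-2\Big).$$

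A lower bound on $M^*$ is obtained by starting with (a), applying (c) or (d) on successive intervals, and ending with (b).

**Case Study (continued).** Use (a) at $-19$, (d) on $[-19,-2]$ with $\mu=1/20$, and (b) at $-2$. This gives $M^*\ge499\cdot e^{58}\cdot0.049>10^{26}$.

## 4. Critical Length for an Arbitrary Law

We first measure the local scale on which $F$ can be distinguished from a line.

**Definition 4.1.** For $p\in[-\Delta,0]$, let $I(p,r)=[p-r,p+r]\cap[-\Delta,0]$. For $\varepsilon>0$, let $r_\varepsilon(p)$ be the least $r\in(0,\Delta]$ with $E(I(p,r))\ge\varepsilon$, or $\Delta$ if there is none. The *bending length* of $F$ at tolerance $\varepsilon$ is
$$\mathcal L_\varepsilon:=\int_{-\Delta}^0\frac{dp}{r_\varepsilon(p)} .$$

The function $r_\varepsilon$ is 1-Lipschitz, and $\mathcal L_\varepsilon\ge1$.

**Theorem 4.2.** There is an absolute constant $C$ such that, for every law with $\Delta\ge4\delta$ and every $\eta\in(0,1)$,
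$$\frac{\eta}{24}\,\mathcal L_{(1+\eta)\delta}-2\ln\frac{\Delta}{\eta\delta}\ \le\ \ln M^*\ \le\ \frac C\eta\,\mathcal L_{(1-\eta)\delta}+2\ln\frac\Delta\delta .$$

**Remark 4.3.** The tolerance $\delta$ is a sharp threshold. Consider $F(p)=p/2+a\sin(p/2a)$, with $a,\delta>0$ fixed and $D\to\infty$.

- If $a<\delta$, then $\mathcal L_{(1-\eta)\delta}=1$ for small $\eta$, so $M^*=O(D^2)$.
- If $a>\delta$, every interval of length $6\pi a$ contains three alternating extrema of the sine, and so has $E\ge a$. For small $\eta$, both bending lengths are then of order $D$, using (2.1) for the upper bound. Hence $\ln M^*=\Theta(D)$.

The second regime is a one-directional counterpart of the logarithmic skew in [9].

The logarithmic terms in Theorem 4.2 hide polynomial factors. For piecewise-affine laws, the next result locates the exponent within one.

**Theorem 4.4.** If $F$ has at most $n$ affine pieces on $[-\Delta,0]$ and $\delta\le\Delta$, then
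$$M^*\le15\,(10\Delta/\delta)^{n+1}.$$
If it has exactly $n$ maximal affine pieces there and $F<0$ on $[-\Delta,0)$, then $M^*\ge c\,\delta^{-n}$ for all small $\delta$, with $c=c(F,D)>0$.

## 5. Exact Asymptotics for Smooth Laws

For smooth laws, the rate in Theorem 3.1(d) is attained.

**Theorem 5.1.** Fix $D$ and a law $F$ that is $C^2$ on $[-\Delta,0]$. Then
$$\lim_{\delta\to0}\sqrt\delta\,\ln M^*=\frac12\int_{-\Delta}^0\sqrt{|F''(p)|}\,dp .$$

**Remark 5.2.** Convex and concave portions contribute equally, and inflection points cause no loss at this order. If $F$ is convex or concave throughout, then $\int|F''|\le1$. By the Cauchy–Schwarz inequality, the limit is then at most $\sqrt\Delta/2$, with equality exactly for parabolas whose slope sweeps $[0,1]$. The law in the case study is one of these.

## 6. Data-Driven Certification

Now suppose that $D$ and $\delta$ are known, and that $F$ is known only to be a law. One observed transition of one vehicle gives a sample $(\hat g,\hat v)=(d(k)-\nu(k),\nu(k+1))$ with $|\hat v-F(\hat g)|\le\delta$.

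**Theorem 6.1.** Consider $2k+1$ samples with $\hat g_0<\dots<\hat g_{2k}<0$. Let $\chi_j$ be the vertical distance from sample $2j-1$ to the line through samples $2j-2$ and $2j$. If the numerators of the first two fractions below are positive, then
$$M^*\ \ge\ \frac{D+\hat g_0+\hat v_0-2\delta}{4\delta}\cdot\frac{-\hat v_{2k}-3\delta}{|\hat g_{2k}|}\cdot\prod_{j=1}^k\max\Big\{1,\frac{\chi_j}{4\delta}\Big\}. \tag{6.1}$$

This guarantee is deterministic. The samples need not be independent, and no optimization is involved.

Say that data *certify* $M$ if $M<M^*$ for every law consistent with them. No sound method can guarantee a length that the data do not certify in this sense.

**Theorem 6.2.** Fix $D$, an integer $k\ge1$, and a law that is strictly convex or strictly concave on $[-\Delta,0]$.

(i) Samples at any $2k+1$ fixed distinct levels in $(-\Delta,0)$ certify, through (6.1), every $M\le c\,\delta^{-k-1}$ for small $\delta$. Here $c>0$ does not depend on $\delta$.

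(ii) For $\delta\le\Delta$, no $2k+1$ samples certify any $M\ge15\,(10\Delta/\delta)^{k+3}$, even if they are chosen adaptively and known to be exact.

Thus, for these laws and fixed $m$, the number of samples needed to certify $\delta^{-m}$ vehicles as $\delta\to0$ is $2m$ up to an absolute additive constant.

**Case Study (continued).** Take nine samples at $-18,-16,\dots,-2$, and suppose they happen to lie on the graph of $F$. Then $\chi_j=0.1$, and (6.1) gives $M^*\ge974\cdot0.0485\cdot25^4>1.8\times10^7$. This is over 600 times the limit in Proposition 2.2, which applies even when $F$ is known.

## 7. Discussion

For the model (2.2), the length of a collision-free platoon is controlled by the departure of one vehicle's law from affinity at the scale of its errors. This departure can be certified from a few transitions.

The results concern worst-case errors. They do not estimate the probability of a collision when $M\ge M^*$, which may be very small over practical horizons. The constants in Theorem 4.2 are not optimized, and the exponents in Theorems 4.4 and 6.2 are determined only within one and two, respectively. Laws with internal dynamics and laws that do not preserve order are not covered.

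## 8. Appendix

### 8.1. Additional Lemmas

**Shifted time.** Extend all signals by zero to negative times, and set
$$y_i(t)=\sum_{k<t+i}\nu_i(k),\qquad g_i(t)=y_{i-1}(t)-y_i(t).$$
With $k=t+i-1$, we have $g_i(t)=d_i(k)-\nu_i(k)$. Writing $e_i(t)=\varsigma_i(k)$, the dynamics become
$$y(t+1)=Sy(t)+e(t),\qquad (Sy)_i:=y_i+F(y_{i-1}-y_i),\qquad |e_i(t)|\le\delta, \tag{8.1}$$
for $i\ge1$, with $y_0\equiv0$. The map $S$ preserves order, and $y(t)=0$ for $t\le-M$. When constructing collisions we set $e(t)=0$ for $t<0$. Then $y(0)=0$, and the errors at $t\ge0$ are free.

**Costs.** A *$p$-run* is a set of consecutive followers with $g_i(t)=p$ at a common $t$. Say that the passage $p\to q$ *has cost* $\Gamma\ge1$ if, for every real $W\ge1$, errors can turn any $p$-run of length at least $\Gamma W$ into a $q$-run of length at least $W$. Costs of successive passages multiply.

If $g_{i-1}(t)=g_i(t)=-\Delta$ and $e_{i-1}(t)=-\delta$, then $d_i(t+i)=-D-\delta$. Hence
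$$M^*\le3\Gamma\quad\text{whenever }0\to-\Delta\text{ has cost }\Gamma. \tag{8.2}$$

Costs can be bounded by solving (8.1) on all of $\mathbb Z$. Suppose such a solution starts with $g\equiv p$ and has $\lceil W\rceil$ consecutive values $q$ after $T$ steps. Translate their indices to $T+1,\dots,T+\lceil W\rceil$. These values depend only on the initial $g_i$ and the errors $e_i$ with $1\le i\le T+\lceil W\rceil$. A $p$-run of length $T+\lceil W\rceil$ therefore suffices.

In both lemmas below, $-\Delta\le q<p\le0$.

**Lemma 8.1.** Let $p=p_0>\dots>p_n=q$ and $0<\sigma\le\min\{\delta,\Delta\}$. Let $G$ be continuous on $[q,p]$ and affine with slope $c_j\in[-8,8]$ on each $[p_j,p_{j-1}]$, with $|F-G|\le\delta-\sigma$. Suppose $K\ge1$ and $\lambda_j\in[p_{j-1}-p_j,\Delta]$ satisfy
$$\lambda_j\le K\lambda_{j+1},\qquad\lambda_j|c_{j+1}-c_j|\le K\sigma\qquad(1\le j<n).$$
Then $p\to q$ has cost $500\,(10K)^{n-1}(\Delta/\sigma)^2$.

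**Lemma 8.2.** Let $F$ be $C^2$ on $[q,p]$ with $|F''|\ge\mu>0$. Let $0<\varepsilon<\delta$, $\beta=2\sqrt{\mu\varepsilon}$ and $R=1+\Delta/(\delta-\varepsilon)$. If $\beta\le F'\le1-\beta$ on $[q,p]$, then $p\to q$ has cost
$$\frac{9R}{\beta}\exp\frac{|F'(p)-F'(q)|}{\beta}.$$

### 8.2. Proofs of Statements

**Proof (Proposition 2.2).** Let $m_i$ be the infimum of $\nu$ over $X_i$. Freeze the predecessor at a state of $X_{i-1}$ with speed $v$, and run agent $i$ from $0$ without errors. Its gap is bounded below, so $\liminf_k\nu_i(k)\le v$. Changing the last error to $-\delta$ shows that $m_i\le v-\delta$. Hence $m_i\le-i\delta$.

Finally, $(0,\delta)\in X_M$. From this state, a predecessor speed $v$ gives $d=v-\delta$. Thus $-D\le m_{M-1}-\delta\le-M\delta$. ∎

**Proof (Theorem 3.1).** We have $d_i(t+i-1)=g_i(t)+F(g_i(t-1))+e_i(t-1)$. At a collision, the smaller of these two values of $g_i$ is therefore a number $q_0=g_{i_0}(t_0)$ with $q_0+F(q_0)<-D+\delta$.

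For $s\in\mathbb N$ and $0\le j\le M$, define
$$h_s(j,p)=y_j(t_0-s)-y_{i_0}(t_0)+p(j-i_0)+sF(p).$$
For $j\ge1$, put $g=g_j(t_0-s-1)$. Then $h_s(j,p)-h_{s+1}(j,p)$ is within $\delta$ of $F(g)-F(p)$. The latter lies between $0$ and $g-p=h_{s+1}(j-1,p)-h_{s+1}(j,p)$. Consequently
$$\min_{l\in\{j-1,j\}}h_{s+1}(l,p)-\delta\ \le\ h_s(j,p)\ \le\ \max_{l\in\{j-1,j\}}h_{s+1}(l,p)+\delta. \tag{8.3}$$
For the leader and $p\le0$, we have $h_{s+1}(0,p)\le h_s(0,p)$.

*A backward path.* Given $i_s\in\{0,\dots,M\}$, put
$$\overline h_s(p)=\max_{j\ge i_s}h_s(j,p),\qquad \underline h_s(p)=\min_{j\le i_s}h_s(j,p),$$
$$\mathcal B_s(p)=\overline h_s(p)-\underline h_s(p)=\max_{a\le i_s\le b}\ \sum_{a<j\le b}\big(p-g_j(t_0-s)\big).$$
The function $\mathcal B_s$ is nonnegative, nondecreasing and convex. Each of the sets
$$P^+=\{p:\overline h_s(p)>h_s(i_s,p)\},\qquad P^-=\{p:\underline h_s(p)<h_s(i_s,p)\}$$
is empty or an upward half-line, so one contains the other. Their union is $\{\mathcal B_s>0\}$. Set $i_{s+1}=i_s$ if $P^+\supseteq P^-$, and $i_{s+1}=i_s-1$ otherwise. In the second case $P^-\ne\emptyset$, so $i_s\ge1$.

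In either case, whenever $\mathcal B_s(p)>0$, the maximum $\overline h_s(p)$ is attained at an index $b>i_{s+1}$ and the minimum $\underline h_s(p)$ at an index $a\le i_{s+1}$. For such $p\le0$, (8.3) and the leader inequality give
$$\overline h_{s+1}(p)\ge\overline h_s(p)-\delta,\qquad\underline h_{s+1}(p)\le\underline h_s(p)+\delta .$$

For $p\le0$, define $\tau(p)=\min\{s:\mathcal B_s(p)=0\}$. This is nondecreasing in $p$, and finite because $g=0$ in the remote past. Put $U_s=\delta s+\overline h_s$ and $V_s=\delta s-\underline h_s$. Then $U_s-sF$ and $V_s+sF$ are convex in $p$. For $s\le\tau(p)$, both $U_s(p)$ and $V_s(p)$ are nondecreasing in $s$, and both are nonnegative at $s=0$. Hence
$$U_s(p),V_s(p)\ge0,\qquad U_s(p)+V_s(p)=2\delta s+\mathcal B_s(p)\le2\delta\,\tau(p)\qquad(s\le\tau(p)). \tag{8.4}$$

*(a)* Take $s=0$ in (8.4) and use $\mathcal B_0(p)\ge p-q_0$.

*(b)* Let $s=\tau(p)$. Since $s\le\tau(0)$, we have $V_s(0)\ge0$, so some $j\le i_s$ satisfies $h_s(j,0)\le\delta s$. Also $h_s(j,p)\ge\underline h_s(p)=\overline h_s(p)\ge-\delta s$. Subtraction gives $p(j-i_0)+sF(p)\ge-2\delta s$, which implies (b).

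*(c)* Let $s=\tau(q)$. The function $h_s(i_s,\cdot)$ is $sF$ plus an affine function. Hence $|h_s(i_s,z)|\ge sE(q,p')$ at some $z\in[q,p']$. By (8.4), $\underline h_s(z)\le\delta s$ and $\overline h_s(z)\ge-\delta s$. Since $\underline h_s\le h_s(i_s,\cdot)\le\overline h_s$, it follows that
$$\mathcal B_s(p')\ge\mathcal B_s(z)\ge s\,(E(q,p')-\delta).$$
Convexity and $\mathcal B_s(q)=0$ give $\mathcal B_s(p)\ge\frac{p-q}{p'-q}\mathcal B_s(p')$. Now apply (8.4) at $p$.

*(d)* Suppose $F''\ge\mu$; if $F''\le-\mu$, replace $U$ by $V$. Let $r=2\sqrt{\delta/\mu}$, so that $\mu r^2/2=2\delta$. The claim is trivial unless $p\ge q+2r$. Define $u(z)=U_{\tau(z-r)}(z)\ge0$ on $[q+r,p]$.

Let $z\le z'$ lie in this interval, and put $s=\tau(z-r)$. The function $x\mapsto U_s(x)-s\mu(x-z)^2/2$ is convex on $[q,p]$. It equals $u(z)$ at $z$, and it is nonpositive at $z-r$ by (8.4). Since $s\le\tau(z'-r)\le\tau(z')$, we obtain
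$$u(z')\ \ge\ U_s(z')\ \ge\ \Big(1+\frac{z'-z}r\Big)u(z)+\frac{s\mu}2(z'-z)^2. \tag{8.5}$$
Taking $z=q+r$ and $z'=q+2r$ gives $u(q+2r)\ge2\delta\tau(q)$. Applying (8.5) along ever finer partitions of $[q+2r,p]$ gives $u(p)\ge e^{(p-q)/r-2}u(q+2r)$. Finally, $u(p)\le2\delta\tau(p)$ by (8.4). ∎

**Proof (Lemma 8.1).** We superpose nested traveling waves. Set
$$T_n=\lceil450W(\Delta/\sigma)^2\rceil,\quad T_j=\lceil9K\rceil^{\,n-j}T_n,\quad T_{n+1}=0,\quad W_j=\frac{\sigma T_j}{6\lambda_j}.$$
The hypotheses give
$$W_n\ge75W\Delta/\sigma,\qquad W_j\ge3W_{j+1}+|c_{j+1}-c_j|\,T_{j+1}\quad(j<n). \tag{8.6}$$

Let $\phi_j$ be the odd function whose derivative is $1$ on $[-W_j,W_j]$, is $0$ outside $[-2W_j,2W_j]$, and is affine in between. Then $|\phi_j|\le3W_j/2$ and $|\phi_j''|\le1/W_j$. Let $\theta_j(t)$ be $0$ for $t\le-T_j$, $1$ for $t\ge-T_{j+1}$, and affine in between. With $a_j=p_{j-1}-p_j$, define
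$$y_i(t)=G(p)t-pi+\sum_{j=1}^na_j\theta_j(t)\,\phi_j(i-c_jt),\qquad i\in\mathbb Z,\quad -T_1\le t\le0 .$$
Then $g_i(t)=p-\sum_ja_j\theta_j\omega_j$, where $\omega_j=\phi_j(i-c_jt)-\phi_j(i-1-c_jt)\in[0,1]$.

If $\theta_{j+1}\omega_{j+1}>0$, then $t>-T_{j+1}$ and $|i-c_{j+1}t|\le2W_{j+1}+1$. By (8.6), $|i-c_jt|+1\le W_j$, so $\theta_j\omega_j=1$. The sequence $(\theta_j\omega_j)_j$ thus consists of ones, then at most one fractional entry, then zeros. Therefore
$$G(g_i(t))=G(p)-\sum_ja_jc_j\theta_j\omega_j .$$

The increment $y_i(t+1)-y_i(t)$ differs from this quantity in two ways. First, the error formula for linear interpolation gives, with $\xi=i-c_jt$,
$$|\phi_j(\xi-c_j)-\phi_j(\xi)+c_j\omega_j|\le\frac{|c_j(1-c_j)|}{2W_j}\le\frac{36}{W_n}.$$
These terms contribute at most $36\Delta/W_n\le\sigma/2$. Second, only one $\theta_j$ changes at each step, and it changes by at most $2/T_j$. This contributes at most $3a_jW_j/T_j\le\sigma/2$.

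Since $|F-G|\le\delta-\sigma$, the array $y$ solves (8.1). It starts with $g\equiv p$ and ends with $2\lfloor W_n\rfloor\ge\lceil W\rceil$ consecutive values $q$. Finally, $T_1+\lceil W\rceil\le500\,(10K)^{n-1}(\Delta/\sigma)^2W$. ∎

**Proof (Lemma 8.2).** We work on $\mathbb Z$. The substitution $\tilde y_j(t)=-y_{t-j}(t)$ gives $\tilde g_j(t)=g_{t-j+1}(t)$, and turns (8.1) into the same recursion with law $z-F(z)$. So we may assume $F''\ge\mu$. We construct two barriers, indexed by the remaining time $s$, that squeeze a $p$-run into a $q$-run.

*A sequence of lines.* Put $W'=W+2R+2$ and $\Lambda_0(z)=W'(z-q)$. Given the affine function $\Lambda_s$, let $z_s$ minimize $H_s=\Lambda_s+s(F-\varepsilon)$ on $[q,p]$. Set
$$A_s(z)=F(z_s)-\varepsilon+(F'(z_s)+\beta)(z-z_s),\qquad\Lambda_{s+1}=\Lambda_s-A_s .$$
The slope of $A_s$ lies in $[0,1]$. On $[q,p]$,
$$F(z)-A_s(z)\ge\varepsilon+\tfrac\mu2(z-z_s)^2-\beta(z-z_s)\ge-\varepsilon .$$
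Also $H_0(z_0)=0$ and $H_{s+1}(z_s)=H_s(z_s)$. Hence $H_s(z_s)\le0$ for all $s$.

Let $T$ be the first $s$ with $z_s=p$, and put $m_s=-\Lambda_s'/s$. For $1\le s<T$, minimality gives $H_s'(z_s)\ge0$, that is, $m_s\le F'(z_s)\le F'(p)$. Thus
$$m_{s+1}=\frac{sm_s+F'(z_s)+\beta}{s+1}\ge m_s+\frac\beta{s+1}.$$
At $s_0=\lceil W'/\beta\rceil$ we have $m_{s_0}\ge F'(q)+\beta-W'/s_0\ge F'(q)$. Summing the harmonic series shows that $T$ is finite and that
$$T\le(s_0+1)\,e^{(F'(p)-F'(q))/\beta}\le\frac{7RW}\beta\,e^{(F'(p)-F'(q))/\beta}. \tag{8.7}$$

*The barriers.* For real $x$, define
$$\underline Y_s(x)=\min_{z\in[q,p]}\{\Lambda_s(z)-zx\},\qquad\overline Y_s(x)=\max_{z\in[q,p]}\{-s(F(z)-\varepsilon)-zx\}.$$
They have the following properties.

1. $\underline Y_s(x)\le\Lambda_s(z_s)-z_sx\le\overline Y_s(x)$, because $H_s(z_s)\le0$.
2. If $A_s(z)=cz+b$, then $\underline Y_s(x)=\underline Y_{s+1}(x-c)+b$.
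3. If $cz+b\le F(z)-\varepsilon$ on $[q,p]$, then $\overline Y_s(x)\ge\overline Y_{s+1}(x-c)+b$.
4. $\underline Y_0(x)=\overline Y_0(x)=-qx$ on $[0,W']$.

Replace each barrier by its average over $[x-R,x+R]$. Properties 1–3 persist, and property 4 holds on $[R,W'-R]$. The original barriers have monotone derivatives in $[-p,-q]$, so each averaged barrier $Y$ satisfies $|Y''|\le\Delta/2R\le\delta-\varepsilon$. For $c\in[0,1]$ and $g=Y(i-1)-Y(i)\in[q,p]$, it follows that
$$|Y(i-c)-Y(i)-cg|\le\delta-\varepsilon .$$
Use this in property 2 together with $A_s\le F+\varepsilon$, and in property 3 with the tangent to $F-\varepsilon$ at $g$. At integer points we get
$$\underline Y_s\le S\underline Y_{s+1}+\delta,\qquad\overline Y_s\ge S\overline Y_{s+1}-\delta .$$

Since $S$ preserves order, $\underline Y_{s+1}\le y\le\overline Y_{s+1}$ implies $\underline Y_s-\delta\le Sy\le\overline Y_s+\delta$. Errors of size at most $\delta$ can therefore place the next state between $\underline Y_s$ and $\overline Y_s$. Start from $y_i=\Lambda_T(p)-pi$, which lies between the barriers by property 1. After $T$ steps, property 4 gives a $q$-run of length at least $W$. The cost follows from (8.7). ∎

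**Proof (Theorem 4.2).** *Lower bound.* Let $\varepsilon=(1+\eta)\delta$ and $x_0=-\Delta$. While possible, let $x_{j+1}$ be the least $x\in(x_j,0]$ with $E(x_j,x)\ge\varepsilon$. By (2.1) this produces finitely many nodes $x_1<\dots<x_n$. Every interval $I\subseteq[-\Delta,0]$ with $E(I)\ge\varepsilon$ contains a node.

Put $\ell_j=x_{j+1}-x_j$ for $j<n$, and $\ell_n=\Delta$. For $1\le j\le n$, let $w_j$ be the least length of an interval in $[-\Delta,0]$ that contains $x_j$ and has $E\ge\varepsilon$. Then $4\varepsilon\le w_j\le\min\{\ell_{j-1},\ell_j\}$, and so
$$1\le b_j:=1+\ln(\ell_j/w_j)\le\ln(\Delta/\delta).$$

If $r_\varepsilon(p)<\Delta$, then $I(p,r_\varepsilon(p))$ contains a node $x_j$ adjacent to $p$. Hence $r_\varepsilon(p)\ge\max\{|p-x_j|,w_j/2\}$. Integrating on both sides of each node, and using $\ell_0\le\ell_n$, gives
$$\mathcal L_\varepsilon\le1+\sum_{j=1}^n\Big(2+\ln\frac{2\ell_{j-1}}{w_j}+\ln\frac{2\ell_j}{w_j}\Big)\le1+4\sum_{j=1}^nb_j. \tag{8.8}$$
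If $n\le3$, the claimed lower bound is negative. So assume $n\ge4$, and apply Theorem 3.1 to a collision with $M$ followers.

Since $x_1\ge-\Delta+4\varepsilon>q_0$, part (a) gives $\tau(x_1)\ge1$. For $2\le j\le n-2$, the interval defining $w_j$ lies in $[x_{j-1},x_{j+1}]$. Taking it as $[q,p']$ in (c) gives
$$\ln\frac{\tau(x_{j+1})}{\tau(x_{j-1})}\ge\ln\Big(1+\frac{\eta\,\ell_j}{2w_j}\Big)\ge\frac\eta3\,b_j .$$
The last step uses $\ln(1+\eta x/2)\ge\frac\eta3(1+\ln x)$ for $x\ge1$, which follows by comparing values at $1$ and derivatives. Summing and using (8.8),
$$2\ln\tau(x_{n-1})\ge\frac\eta3\Big(\frac{\mathcal L_\varepsilon-1}4-3\ln\frac\Delta\delta\Big).$$
By (2.1), $|F(x_{n-1})|\ge2\varepsilon$. Part (b) now gives $M\ge2\eta\delta\,\tau(x_{n-1})/\Delta$, and the lower bound follows.

*Upper bound.* Let $\varepsilon=(1-\eta)\delta$, so that $r_\varepsilon\ge2\varepsilon$ by (2.1). Set $z_0=0$, $\lambda^{(k)}=r_\varepsilon(z_k)/2$ and $z_{k+1}=z_k-\lambda^{(k)}$. Stop at the first $m$ with $z_m-\lambda^{(m)}\le-\Delta$.

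For $k<m$, let $J_k=[z_{k+1},z_k]$. The Lipschitz property gives $\lambda^{(k)}\le2\lambda^{(k+1)}$, and $r_\varepsilon\le3\lambda^{(k)}$ on $J_k$. Hence $m\le3\mathcal L_\varepsilon$.

Choose an affine $A_k$ with $|F-A_k|\le\varepsilon$ on $I(z_k,r_\varepsilon(z_k))$. This interval has length at least $2\varepsilon$, so $|A_k'|\le2$. For $k<m$, both $A_k$ and $A_{k+1}$ are within $\varepsilon$ of $F$ on $J_k$. Their slopes therefore differ by at most $4\varepsilon/\lambda^{(k)}$. Define
$$Q(z)=(1-\theta)A_k(z)+\theta A_{k+1}(z),\qquad\theta=(z_k-z)/\lambda^{(k)},\qquad z\in J_k,$$
and put $Q=A_m$ on $J_m=[-\Delta,z_m]$. Then $Q$ is continuous and $|F-Q|\le\varepsilon$. On $J_k$ with $k<m$, we have $|Q''|\le8\varepsilon/(\lambda^{(k)})^2$, and $Q'$ is within $6\varepsilon/\lambda^{(k)}$ of both $A_k'$ and $A_{k+1}'$.

Split each $J_k$ into $\lceil2/\sqrt\eta\rceil$ equal pieces, assign them the scale $\lambda^{(k)}$, and let $G$ interpolate $Q$ linearly. Then $|F-G|\le\varepsilon+\eta\delta/4$, and all slopes of $G$ lie in $[-8,8]$. The slope on a piece of $J_k$ differs from the next one by at most $18\varepsilon/\lambda^{(k)}$. Lemma 8.1 thus applies with $\sigma=\eta\delta/2$ and $K=36/\eta$. By (8.2),
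$$\ln M^*\le\ln1500+4\mathcal L_\varepsilon\lceil2/\sqrt\eta\rceil\ln\frac{360}\eta+2\ln\frac{2\Delta}{\eta\delta}.$$
Since $\mathcal L_\varepsilon\ge1$, this implies the upper bound. ∎

**Proof (Theorem 4.4).** For the upper bound, apply Lemma 8.1 with $G=F$, $\sigma=\delta$, $\lambda_j=\Delta$ and $K=\Delta/\delta$, and then use (8.2).

For the lower bound, let $-\Delta=z_0<\dots<z_n=0$ be the endpoints of the pieces. If $n=1$, use Theorem 3.1(a) and (b) at $-\Delta/2$. Otherwise, let $\gamma>0$ be the smallest absolute jump of slope, and put $w=8\delta/\gamma$. For small $\delta$ and $0<j<n$,
$$E(z_j-w,z_j+w)\ge\gamma w/4=2\delta .$$
Part (a) gives $\tau(z_1-w)\ge c'/\delta$ for some $c'(F,D)>0$. Apply (c) at each of the $n-1$ kinks with $q=z_j-w$ and $p'=z_j+w$. Take $p=z_{j+1}-w$, except at the last kink, where we take $p=z_{n-1}/2$. Each application gains a factor at least $(p-q)/4w$, which is of order $1/\delta$. Finish with (b) at $z_{n-1}/2$, where $F<0$. ∎

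**Proof (Theorem 5.1).** Fix $\eta\in(0,1)$. Partition $[-\Delta,0]$ into finitely many intervals $I$ of length at most $\eta$, on each of which $F''$ oscillates by at most $\eta^2$. Call $I$ *curved* if it is not an end interval and $\mu_I:=\min_I|F''|\ge\eta$. Put
$$\Sigma_\eta=\frac12\sum_{I\text{ curved}}|I|\sqrt{\mu_I}.$$
Then $\Sigma_\eta\to\frac12\int_{-\Delta}^0\sqrt{|F''|}$ as $\eta\to0$. Near a curved interval, $F'$ is strictly monotone. Hence $0<F'<1$ and $F<0$ on that interval.

For small $\delta$, every curved interval lies above $-\Delta+\delta$. Apply Theorem 3.1(a) at the lowest curved endpoint, (d) on every curved interval, and (b) at the highest curved endpoint. This gives
$$\liminf_{\delta\to0}\sqrt\delta\,\ln M^*\ge\Sigma_\eta ,$$
which also holds trivially if no interval is curved.

For the upper bound, we estimate the cost $\Gamma_I$ of crossing each interval. On a curved interval, Lemma 8.2 applies for small $\delta$ with $\varepsilon=\delta-\delta^2$. Its prefactor is polynomial in $1/\delta$, so
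$$\limsup_{\delta\to0}\sqrt\delta\,\ln\Gamma_I\le\frac{|I|(\mu_I+\eta^2)}{2\sqrt{\mu_I}}\le\frac{1+\eta}2\,|I|\sqrt{\mu_I}.$$

On any other interval, let $\mu>0$ be an upper bound for $|F''|$, and put $\lambda=\sqrt{\delta/\mu}$. Interpolate $F$ linearly on $\lceil|I|/\lambda\rceil$ equal pieces. The interpolation error is at most $\delta/8$, and consecutive slopes differ by at most $\mu\lambda$. Lemma 8.1 with $\sigma=\delta/2$, $\lambda_j=\lambda$ and $K=2$ gives
$$\limsup_{\delta\to0}\sqrt\delta\,\ln\Gamma_I\le3|I|\sqrt\mu .$$
We may take $\mu=1+\max|F''|$ on the two end intervals, and $\mu=2\eta$ on the remaining ones.

Multiplying costs and using (8.2) gives
$$\limsup_{\delta\to0}\sqrt\delta\,\ln M^*\le(1+\eta)\Sigma_\eta+O(\sqrt\eta).$$
Let $\eta\to0$. ∎

**Proof (Theorem 6.1).** Apply Theorem 3.1 to a collision. The map $p\mapsto p+F(p)$ is increasing and 2-Lipschitz, so
$$2(\hat g_0-q_0)\ge D+\hat g_0+\hat v_0-2\delta .$$
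By (a), $\tau(\hat g_0)$ is at least the first factor in (6.1).

At $\hat g_{2j-1}$, the law deviates by at least $\chi_j-2\delta$ from its chord over $[\hat g_{2j-2},\hat g_{2j}]$. Hence $E(\hat g_{2j-2},\hat g_{2j})\ge\chi_j/2-\delta$. Part (c) with $p'=p$, together with the monotonicity of $\tau$, gives
$$\tau(\hat g_{2j})\ge\tau(\hat g_{2j-2})\max\{1,\chi_j/4\delta\}.$$
Finally, $|F(\hat g_{2k})|\ge-\hat v_{2k}-\delta$, so (b) supplies the second factor. ∎

**Proof (Theorem 6.2).** (i) As $\delta\to0$, each $\chi_j$ tends to a positive limit, by strict convexity or concavity. The same property gives $F(\hat g_{2k})<0$. Also $D+\hat g_0+F(\hat g_0)>0$, because $\hat g_0>-\Delta$. The right side of (6.1) is therefore of order $\delta^{-k-1}$, uniformly in the sample errors. It bounds $M^*$ from below for every consistent law.

(ii) Enlarge the set of sampled levels in $[-\Delta,0]$ to exactly $2k+4$ points, including both endpoints. Group them in increasing order into $k+2$ consecutive pairs, and take the secant line of $F$ through each pair. On $[-\Delta,0]$, let $\tilde F$ be the maximum of these lines if $F$ is convex, and their minimum if $F$ is concave. Elsewhere let $\tilde F=F$.

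Outside the interval between its two points, a secant lies below a convex function and above a concave one. Hence $\tilde F=F$ at all $2k+4$ points. The secant slopes lie in $[0,1]$, so $\tilde F$ is a law. It has the same $\Delta$ as $F$ and the same value at every sampled level, and it has at most $k+2$ affine pieces on $[-\Delta,0]$. By Theorem 4.4, its critical length is at most $15\,(10\Delta/\delta)^{k+3}$. ∎
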